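\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tX}{\tilde X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\init}{\hat\beta^{\mathrm{init}}}

\begin{document}

\title{Efficient inference in high-dimensional linear regression models with any number of hidden confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pseudoinverse, ridge adjustments, linear mixed models and principal component corrections all reweight the principal components of the regressors. Under hidden confounding, it has not been known which weights are best, or whether an estimator of another kind does better. This paper answers both questions for regressors with independent Gaussian columns that share an unknown covariance matrix. The model allows for any number of weak or strong confounders. We propose a debiased estimator that weights blocks of principal components by their inverse residual variance. It requires one eigendecomposition and gives simultaneous confidence intervals in closed form. Our main result is that this estimator is asymptotically efficient at each configuration of the confounders, under a mild condition on the spacing of the eigenvalues. No estimator improves on it, even if it knows the configuration up to a rotation of the observations. The bound has an explicit limit, which shows that a single weak confounder makes each of the standard adjustments inefficient. A companion test is valid in finite samples without sparsity.
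\end{abstract}

\section{Introduction}

A genome-wide association study regresses an outcome on $p$ variables using $n<p$ observations, and asks for a confidence interval for every coefficient. Ancestry, relatedness and batch effects move many regressors at once, and they may also move the outcome. These confounders are unobserved, their number is unknown, and many of them are too weak to be recovered from the regressors.

Debiasing methods obtain confidence intervals by adding a linear correction to the lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Boot and Nibbering (2017) show that, for rotation invariant regressors, one Moore-Penrose pseudoinverse provides the correction for all coefficients. They allow for a fixed number of factors in the regressors and none in the errors, and find that a ridge adjustment can reduce the variance. Both of their estimators attach a weight to each principal component. The same is true of the usual remedies for confounding: removing leading components (Price et al., 2006), fitting a linear mixed model (Kang et al., 2010), and trimming the singular values (\'Cevid et al., 2020).

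This raises two questions. Which weights are best? And is anything lost by considering only weights? Guo et al.\ (2022) obtain Gauss-Markov efficiency when the confounders are few and strong, so that their effect is negligible after adjustment. When the confounders cannot be estimated consistently, the nuisance parameter consists of an $n\times n$ covariance matrix and an $n$-vector of confounding effects. Standard semiparametric theory does not cover this case, and we know of no efficiency bound for it in the literature.

This paper derives the bound and an estimator that attains it. We transform the data as the pseudoinverse does, split the principal components into consecutive blocks, and divide the residuals in each block by their mean square. The benchmark is an oracle that knows all other regression coefficients, and knows the covariance matrix and the confounding effects up to a common rotation. The oracle may use any estimator. We show that its score is asymptotically equal to our blockwise normalized residual.

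The proof does not use limiting spectra or results on the distribution of sample eigenvectors. Jensen's inequality shows that no rotation of the data improves its posterior expected fit. A rearrangement argument turns this into the statement that, within each block, the oracle's score is almost parallel to the residual.

Weighting by estimated inverse variances goes back to Hannan (1963) for frequency bands and is developed by Robinson (1987) for heteroskedasticity. There, the model supplies a basis in which the errors are nearly uncorrelated. Here the basis consists of sample eigenvectors, which are inconsistent and need not decorrelate the errors. Our weights have the blockwise James-Stein form, see Cavalier and Tsybakov (2001). Among recent papers, Li and Sur (2023) and Lahiry and Tieplova (2026) debias regularized estimators for dependent observations without confounding, and Zhang et al.\ (2024) show that random regressors protect low-dimensional inference against correlated errors. Robinson and Latimer (2025) optimize Hotelling's test within a class of spectral adjustments. Our lower bound concerns all estimators.

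Section~\ref{sec:model} introduces the estimator, and Section~\ref{sec:theory} states its properties. Section~\ref{sec:example} evaluates the bound for one weak confounder. Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\medskip\noindent\textbf{Notation}\quad We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\beta\|_0$ for the number of nonzero elements of $\beta$. The $j$-th unit vector is $e_j$, and $X_j=Xe_j$. For a set $B$ of row indices, $r_B$ is the corresponding subvector of $r$. The orthogonal group is $\mathcal O(n)$, and $\Phi$ is the standard normal distribution function.

\section{High-dimensional linear regression}\label{sec:model}

We observe an $n\times p$ matrix $X$ and a vector $y$ that satisfy
\begin{equation}\label{eq:model}
y=X\beta+\varepsilon,\qquad X=\Gamma^{1/2}Z,\qquad \varepsilon=\mu+\sigma\Gamma^{1/2}g+\tau X\zeta .
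\end{equation}
The elements of $Z$ and $g$ are standard normal, and $\zeta\sim N(0,I_p/p)$. The $n\times n$ matrix $\Gamma$, the $n$-vector $\mu$ and the scalars $\sigma$ and $\tau$ are unknown. The vector $\mu$ may be related to $\Gamma$ in any way, and it is the source of confounding. The term $\tau X\zeta$ is the polygenic effect of a linear mixed model and may be absent.

The leading example is the factor model
\begin{equation}\label{eq:factor}
X=FL^\top+R,\qquad y=X\beta+F\phi+u,
\end{equation}
where $F$ is a fixed $n\times q$ matrix of confounders, and $L$ and $R$ have independent standard normal elements. Let $\phi$ and $u$ be obtained by adding independent $N(0,\sigma^2I)$ vectors to arbitrary vectors $\phi_0$ and $u_0$, all independent of $(L,R)$. Then \eqref{eq:model} holds with $\Gamma=I_n+FF^\top$ and $\mu=F\phi_0+u_0$.

\subsection{A debiased estimator}

Given an initial estimator and a $p\times n$ approximate inverse $\hat M$ of $X$, the debiased estimator is
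\[
\hat\beta=\init+\hat M(y-X\init).
\]
Write $K=XX^\top=V\Lambda V^\top$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and eigenvectors $v_1,\dots,v_n$ that are chosen as functions of $K$. Multiplying the regression by $\sqrt p\,\Lambda^{-1/2}V^\top$, which is the preconditioner of Jia and Rohe (2015) up to scale and rotation, gives
\[
\tilde y=\tX\beta+r,\qquad \tX\tX^\top=pI_n,\qquad r=\sqrt p\,\Lambda^{-1/2}V^\top\varepsilon .
\]
We start from the square-root lasso of Belloni et al.\ (2011) on the transformed data,
\begin{equation}\label{eq:lasso}
\init\in\arg\min_b\ \|\tilde y-\tX b\|+4\sqrt{\log p}\,\|b\|_1 .
\end{equation}

\subsection{The approximate inverse}

\subsubsection{Blockwise adjustment}

Partition $\{1,\dots,n\}$ into blocks $B$ of consecutive indices with $k\le|B|\le2k$, where $k\ge6$. Define $\psi:\mathbb R^n\to\mathbb R^n$ and $\I$ by
\[
\psi(r)_B=\frac{|B|-2}{\|r_B\|^2}\,r_B,\qquad
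\I(r)=\|\psi(r)\|^2=\sum_B\frac{(|B|-2)^2}{\|r_B\|^2}.
\]
The constant $|B|-2$ makes $\I$ equal to the divergence of $\psi$. With $\hat r=\tilde y-\tX\init$ and $\hat\I=\I(\hat r)$, the proposed estimator is
\begin{equation}\label{eq:est}
\hat\beta=\init+\hat\I^{-1}\tX^\top\psi(\hat r).
\end{equation}
Since $\tX^\top\tilde y=pX^\top K^{-1}y$, a single block gives a scaled Moore-Penrose pseudoinverse. Several blocks let the data choose the weights.

\subsubsection{Alternative specifications}

Up to scaling, the adjustments mentioned in the introduction correspond to $\hat M_f=X^\top f(K/p)/\tr\{(K/p)f(K/p)\}$ for a filter $f$. The pseudoinverse has $f(x)=1/x$. Ridge adjustments and linear mixed models have $f(x)=1/(x+\gamma)$ with $\gamma\geq0$. Removing principal components gives $f(x)=1\{x\le t\}$, and trimming gives $f(x)=\min(1,t/x)$. By Lemma~\ref{lem:basic}, each element of $\hat M_f\varepsilon$ has conditional variance
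\begin{equation}\label{eq:filter}
\frac{\sum_ix_if(x_i)^2(v_i^\top\varepsilon)^2}{\{\sum_ix_if(x_i)\}^2},\qquad x_i=\lambda_i/p,
\end{equation}
given $(K,\varepsilon)$.

\subsection{Inference}

All coefficients have standard error $\hat\I^{-1/2}$, and the confidence intervals are
\begin{equation}\label{eq:ci}
\big[\hat\beta_j-z\hat\I^{-1/2},\ \hat\beta_j+z\hat\I^{-1/2}\big].
\end{equation}
Take $2\Phi(z)-1=1-\alpha$ for marginal coverage and $\{2\Phi(z)-1\}^p=1-\alpha$ for simultaneous coverage. Neither $\sigma$, $\tau$ nor the number of confounders has to be estimated.

If $\beta$ may be dense, the lasso can be omitted. The hypothesis $\beta_j=b$ is then tested with
\begin{equation}\label{eq:test}
N_j(b)=\frac{\tX_j^\top\psi(\tilde y-b\tX_j)}{\|\psi(\tilde y-b\tX_j)\|},
\end{equation}
where any ratio $0/0$ is read as zero.

\subsection{Computational complexity}

Computing $K$, its eigendecomposition and $\tX$ takes $O(n^2p)$ operations, the same order as the pseudoinverse. After one lasso fit, all $p$ intervals take another $O(np)$ operations.

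\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions}

Everything except the constants $c_0$ and $C_0$ may depend on $n$.

\begin{assumption}\label{a:dim}
We have $n\le c_0p$ with $c_0<1$, and $\|\beta\|_0\le s$ with $1\le s=o(\sqrt n/\log p)$. The block size satisfies $k\le n$ and $\log p=o(k)$.
\end{assumption}

\begin{assumption}\label{a:model}
In \eqref{eq:model}, the pair $(\Gamma,\mu)$ is fixed or random, $\Gamma$ is positive definite, and $(\Gamma,\mu)$, $Z$, $g$ and $\zeta$ are independent. Moreover, $\sigma>0$, $0\le\tau\le C_0\sigma$ and $\E[\mu^\top\Gamma^{-1}\mu]\le C_0n\sigma^2$.
\end{assumption}

\begin{assumption}\label{a:space}
There are nonrandom $d\ge1$ and $n_0$, with $kd^2=o(n)$ and $n_0=o(n)$, such that the logarithms of all but $n_0$ eigenvalues of $\Gamma$ can be covered by $d$ intervals of length $\sqrt{n/p}$.
\end{assumption}

The dimension and sparsity conditions in Assumption~\ref{a:dim} are those of Boot and Nibbering (2017). One admissible block size is $k=\lceil\log^2p\rceil$.

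In the factor model \eqref{eq:factor}, $\mu^\top\Gamma^{-1}\mu\le\|\phi_0\|^2+\|u_0\|^2$. Assumption~\ref{a:model} therefore holds if this sum has expectation $O(n\sigma^2)$, whatever the number and strength of the confounders. The errors may be dependent and heteroskedastic. The normal component of $\phi$ prevents the oracle from knowing the effects of strong confounders exactly.

Assumption~\ref{a:space} is not needed for coverage. If $k=o(n)$, it holds in each of the following cases:
\begin{itemize}
\item the factor model with $q=o(n)$ confounders of arbitrary strength, for any $p$;
\item any $\Gamma$ whose condition number has logarithm $o(n/\sqrt{kp})$.
\end{itemize}
For $p=O(n)$ and $k=\lceil\log^2p\rceil$, the second case admits every $\Gamma$ with condition number below $\exp(n^{0.49})$. The assumption says that typical relative gaps between eigenvalues are $o((kp)^{-1/2})$. It excludes the situation in which individual eigenvectors can be estimated, where the oracle could use its knowledge of $\mu$ one coordinate at a time.

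\subsection{Theorems}

We first give the distribution of the estimator.

\begin{theorem}\label{th:normal}
Under Assumptions~\ref{a:dim} and~\ref{a:model},
\[
\hat\I^{1/2}(\hat\beta-\beta)=N+\Delta,\qquad \|\Delta\|_\infty=O_p(s\log p/\sqrt n),
\]
where $N$ is uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$ and independent of $r$. Furthermore, $\hat\I/\I(r)\to1$ in probability, and $\sigma^2\hat\I/n$ and its inverse are $O_p(1)$. The marginal intervals \eqref{eq:ci} have limiting coverage $1-\alpha$. So do the simultaneous intervals if $s\log^{3/2}p=o(\sqrt n)$.
\end{theorem}

See Appendix~\ref{app:normal} for the proof.

The main result is that this standard error cannot be reduced. Fix an index $j$, a vector $\beta^0$, and a distribution of $(X,\varepsilon)$. Let $P_{b,Q}$ be the distribution of the data when $\beta=\beta^0+be_j$ and $(\Gamma,\mu)$ is replaced by $(Q\Gamma Q^\top,Q\mu)$, where $Q\in\mathcal O(n)$. Equivalently, $(X,y)$ is replaced by $(QX,Qy)$.

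\begin{theorem}\label{th:eff}
Let Assumptions~\ref{a:dim}--\ref{a:space} hold at $\beta^0$. Let $\check\beta_j$ be any sequence of estimators, which may depend on $\beta^0$, $\sigma$, $\tau$ and the distribution of $(\Gamma,\mu)$. Then for every $z>0$,
\[
\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \inf_{|b|\le A\sigma/\sqrt n}\ \inf_{Q\in\mathcal O(n)}
P_{b,Q}\Big(|\check\beta_j-\beta_j|\le z\hat\I^{-1/2}\Big)\le2\Phi(z)-1 .
\]
The estimator \eqref{eq:est} attains equality.
\end{theorem}

The proof is in Appendix~\ref{app:eff}. The bound holds separately for each configuration of the confounders, and the worst case is taken only over the orientation of the observations. For an estimator that depends on the data through $X^\top X$, $X^\top y$ and $y^\top y$, the infimum over $Q$ has no effect. This covers the debiased lasso, the doubly debiased lasso and likelihood-based mixed models, when their tuning parameters are computed from these statistics. An improvement must use information that a rotation destroys, such as known clusters or non-normality of individual errors.

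When the spectral distributions converge, the bound is explicit.

\begin{theorem}\label{th:limit}
Let Assumptions~\ref{a:dim}--\ref{a:space} hold with $\sigma$ fixed and $d$ bounded. Suppose that, weakly in probability,
\[
\frac1n\sum_i\delta_{\lambda_i/p}\to G,\qquad \frac1n\sum_i(v_i^\top\varepsilon)^2\delta_{\lambda_i/p}\to\nu,
\]
where $G$ and $\nu$ are nonrandom finite measures on $(0,\infty)$ and $G$ has no atoms. Let $\nu'$ be the density of the absolutely continuous part of $\nu$ with respect to $G$. Then
\[
\frac{\hat\I}{n}\to\int\frac{x}{\nu'(x)}\,dG(x)\qquad\text{in probability.}
\]
\end{theorem}

The proof is in Appendix~\ref{app:limit}. The limiting form of $n$ times \eqref{eq:filter} is $\int xf^2d\nu/(\int xf\,dG)^2$. By the Cauchy-Schwarz inequality, a fixed filter can reach the bound only if it is proportional to $1/\nu'$, $G$-almost everywhere.

The last result shows that estimating the weights does not endanger validity, even if all three assumptions fail.

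\begin{theorem}\label{th:exact}
Let $y=X\beta+\varepsilon$ with arbitrary $\beta\in\mathbb R^p$. Suppose that $X$ has rank $n$ and that $(XO,\varepsilon)$ is distributed as $(X,\varepsilon)$ for every $O\in\mathcal O(p)$. Let $c_\alpha/p$ be the upper $\alpha/p$ quantile of the $\mathrm{Beta}(1/2,(p-2)/2)$ distribution. Then
\[
P\big(N_j(\beta_j)^2\le c_\alpha\text{ for all }j\big)\ge1-\alpha .
\]
\end{theorem}

The proof, in Appendix~\ref{app:exact}, is an elementary invariance argument. The normalization in \eqref{eq:test} is a form of genomic control (Devlin and Roeder, 1999). When $\beta=be_j$ with $b=O(\sigma/\sqrt n)$, Lemma~\ref{lem:expand} and Theorem~\ref{th:normal} give $N_j(0)=\hat\I^{1/2}\hat\beta_j+o_p(1)$. The finite-sample test statistic is then equivalent to the efficient one.

\section{An example with one weak confounder}\label{sec:example}

Let $n/p\to c\in(0,1)$, fix $\theta,\rho>0$, and for a unit vector $v$ take
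\[
\Gamma=I_n+\theta vv^\top,\qquad \varepsilon\sim N(\sqrt{n\rho}\,v,\ I_n),
\]
with $\varepsilon$ independent of $Z$. Here $\theta$ is the strength of the confounder in the regressors and $\rho$ is its variance in the outcome. Assumptions~\ref{a:model} and~\ref{a:space} hold with $\sigma^2=1/(1+\theta)$, $d=1$ and any $k=o(n)$.

The limit $G$ is the Mar\v{c}enko-Pastur law. Its Stieltjes transform $S$ solves $cxS^2+(x-1+c)S+1=0$. By the Schur complement formula, $1/\{v^\top(K/p-x)^{-1}v\}+x$ is $1+\theta$ times its value at $\theta=0$. Hence $\nu=G+\rho\nu_\theta$, where $\nu_\theta$ has Stieltjes transform $S/(1+\theta+\theta xS)$. On the support of $G$ we have $|S|^2=1/(cx)$ and $2\operatorname{Re}S=(1-c-x)/(cx)$. Taking imaginary parts gives
\[
\nu'(x)=1+\frac{a}{x_\theta-x},\qquad a=\frac{\rho c(1+\theta)}{\theta},\qquad x_\theta=(1+\theta)\Big(1+\frac c\theta\Big).
\]
The largest attainable precision per observation is therefore
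\begin{equation}\label{eq:spike}
\int\frac{x(x_\theta-x)}{x_\theta-x+a}\,dG(x).
\end{equation}

The efficient filter $1/\nu'$ is strictly concave on the support of $G$. The four standard filters in Section~\ref{sec:model} are piecewise convex, so each is inefficient for every value of its tuning parameter.

Without adjustment ($f=1$), the precision per observation is $1/\{1+\rho(1+\theta)\}$. Since $\int x\,dG=1$ and $\int x^2dG=1+c$, the ratio of \eqref{eq:spike} to this value tends to $1+\theta^2/c$ as $\rho\to\infty$. For $\theta\le\sqrt c$, the confounder produces no outlying sample eigenvalue (Baik and Silverstein, 2006). At $\theta=\sqrt c$ and large $\rho$, the blockwise adjustment nevertheless almost doubles the precision.

\section{Conclusion}\label{sec:conclusion}

For rotation invariant Gaussian regressors, the best correction for hidden confounding is a reweighting of the principal components, and the weights can be read off from the residuals. The resulting estimator costs as much as the pseudoinverse and does not require the confounders to be few, strong or detectable.

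The theory relies on independent columns. Unknown correlation between the regressors, beyond that generated by the factors, is not covered. We have not studied the finite-sample choice of the block size.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.}, 97.

Belloni, A., Chernozhukov, V., and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98.

Boot, T. and Nibbering, D. (2017). Scalable simultaneous inference in high-dimensional linear regression models. arXiv:1703.03282.

Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. \emph{Math. Methods Statist.}, 10.

\'Cevid, D., B\"uhlmann, P., and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. \emph{J. Mach. Learn. Res.}, 21.

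Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1.

Devlin, B. and Roeder, K. (1999). Genomic control for association studies. \emph{Biometrics}, 55.

Guo, Z., \'Cevid, D., and B\"uhlmann, P. (2022). Doubly debiased lasso: high-dimensional inference under hidden confounding. \emph{Ann. Statist.}, 50.

Halko, N., Martinsson, P.-G., and Tropp, J. A. (2011). Finding structure with randomness. \emph{SIAM Rev.}, 53.

Hannan, E. J. (1963). Regression for time series. In Rosenblatt, M., editor, \emph{Time Series Analysis}. Wiley.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15.

Jia, J. and Rohe, K. (2015). Preconditioning the lasso for sign consistency. \emph{Electron. J. Stat.}, 9.

Kang, H. M. et al.\ (2010). Variance component model to account for sample structure in genome-wide association studies. \emph{Nat. Genet.}, 42.

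Lahiry, S. and Tieplova, D. (2026). Inference in high-dimensional time series regression models. arXiv:2611.39476.

Lewis, A. S. (1996). Convex analysis on the Hermitian matrices. \emph{SIAM J. Optim.}, 6.

Li, Y. and Sur, P. (2023). Spectrum-aware debiasing: a modern inference framework with applications to principal components regression. arXiv:2309.07810.

Price, A. L. et al.\ (2006). Principal components analysis corrects for stratification in genome-wide association studies. \emph{Nat. Genet.}, 38.

Raskutti, G., Wainwright, M. J., and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.}, 11.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \emph{Econometrica}, 55.

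van de Geer, S., B\"uhlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.}, 42.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B}, 76.

Zhang, Z., Ding, P., Zhou, W., and Wang, H. (2024). With random regressors, least squares inference is robust to correlated errors with unknown correlation structure. arXiv:2410.05567.
\par\endgroup

\appendix
\numberwithin{equation}{section}

\section{Preliminary results}

The estimator is scale equivariant, so we set $\sigma=1$. We take $n$ large, and $C$ denotes constants that depend only on $c_0$ and $C_0$. Assumptions~\ref{a:dim} and~\ref{a:model} are in force, except in Appendix~\ref{app:exact}. Define
\[
\ell=\sqrt{n/p},\qquad T=p^{-1/2}\Gamma^{-1/2}V\Lambda^{1/2},\qquad \xi=\tX\zeta .
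\]
Then
\begin{equation}\label{eq:T}
TT^\top=ZZ^\top/p,\qquad \tX=T^{-1}Z,\qquad r=T^{-1}g+\bar r,\qquad \bar r=T^{-1}\Gamma^{-1/2}\mu+\tau\xi .
\end{equation}

\begin{lemma}\label{lem:basic}
\textup{(i)} The vector $\xi$ is $N(0,I_n)$ and independent of $(X,\Gamma,\mu,g)$. The matrix $\tX/\sqrt p$ is uniform over matrices with orthonormal rows and independent of $(K,r)$.

\textup{(ii)} The moments of $\|T\|$ and $\|T^{-1}\|$ of any fixed order are bounded. Also, $\E\|T^\top T-I_n\|^2\le C\ell^2$ and $\E\|\log TT^\top\|\le C\ell$.

\textup{(iii)} We have $\E\|r\|^2+\E\|\bar r\|^2\le Cn$ and $\E\|r_B\|^{-4}\le Ck^{-2}$. With probability tending to one, $\min_B\|r_B\|^2\ge k/10$.
\end{lemma}

\begin{proof}
(i) The claim for $\xi$ follows from $\tX\tX^\top=pI_n$. Given $(\Gamma,\mu,g)$, multiplying $X$ from the right by an orthogonal matrix preserves its distribution, fixes $K$ and rotates $\tX$. So $\tX/\sqrt p$ is uniform and independent of $(K,\Gamma,\mu,g,\xi)$, which determines $r$.

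(ii) The singular values of $Z$ are within $\sqrt n+t$ of $\sqrt p$ with probability at least $1-2\exp(-t^2/2)$ (Davidson and Szarek, 2001). For $t\ge1$, the smallest is below $(p-n+1)/(3t\sqrt p)$ with probability at most $t^{-(p-n+1)}$ (Halko et al., 2011, Proposition~10.4). Integrate these bounds, and use $|\log x|\le|x-1|\max(1,1/x)$.

(iii) The first bound follows from \eqref{eq:T}, since $\|T^{-1}\|$ depends only on $Z$. Given $(X,\Gamma,\mu,\zeta)$, the vector $r_B$ is normal with covariance at least $\|T\|^{-2}I$. By Anderson's inequality, $\|T\|^2\|r_B\|^2$ is conditionally stochastically larger than $\chi^2_{|B|}$. This gives the negative moment. The last claim follows from $P(\|T\|^2\le5)\to1$, $P(\chi_k^2\le k/2)\le\exp(-k/16)$ and a union bound.
\end{proof}

\begin{lemma}\label{lem:expand}
There is a constant $c_1>0$ such that, with probability tending to one, all $h\in\mathbb R^p$ with $\|h\|_1\le c_1$ satisfy
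\begin{align*}
\big\|\tX^\top\{\psi(r+\tX h)-\psi(r)\}-\I(r)h\big\|_\infty&\le C\sqrt{n\log p}\,\|h\|_1+C\|\tX h\|^2,\\
|\I(r+\tX h)-\I(r)|&\le C\sqrt n\,\|\tX h\|.
\end{align*}
Moreover, $\I(r)/n$ and $n/\I(r)$ are $O_p(1)$.
\end{lemma}

\begin{proof}
Work on the event in Lemma~\ref{lem:basic}(iii). There $\I(r)\le Cn$, while $\I(r)\ge\{\sum_B(|B|-2)\}^2/\|r\|^2$ by Cauchy-Schwarz. This proves the last claim.

The Jacobian $J$ of $\psi$ at $r$ is block diagonal, with blocks
\[
\frac{|B|-2}{\|r_B\|^2}\Big(I-\frac{2r_Br_B^\top}{\|r_B\|^2}\Big).
\]
It is symmetric and independent of $\tX$, with $\|J\|\le C$ and $\tr J=\I(r)$. For a unit vector $v$, the vector $\tX v$ is distributed as the first $n$ elements of $\sqrt p\,W/\|W\|$, where $W\sim N(0,I_p)$. Apply Bernstein's inequality with $v=e_j$ and $v=(e_i\pm e_j)/\sqrt2$. A union bound gives, with probability tending to one,
\[
\max_{i,j}\big|(\tX^\top J\tX-\I(r)I_p)_{ij}\big|\le C\sqrt{n\log p},\qquad \max_{B,j}\|(\tX_j)_B\|\le C\sqrt k .
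\]
The first bound controls the linear term of the Taylor expansion. By the second, $\|(\tX h)_B\|\le\|r_B\|/2$ if $c_1$ is small. On the segment from $r$ to $r+\tX h$, we then have $\|\psi\|\le C\sqrt n$, and the first two derivatives of $\psi$ in each block have norms at most $C$ and $Ck^{-1/2}$. The remainder in coordinate $j$ is at most
\[
\sum_B\|(\tX_j)_B\|\,Ck^{-1/2}\|(\tX h)_B\|^2\le C\|\tX h\|^2 .
\]
The bound for $\I=\|\psi\|^2$ follows from the bounds on $\psi$ and its first derivative.
\end{proof}

\section{Proofs of the main theory}

\subsection{Proof of Theorem~\ref{th:normal}}\label{app:normal}

Let $h=\beta-\init$ and $\lambda=4\sqrt{\log p}$, and let $S_0$ be the support of $\beta$. The vector $\tX^\top r/\|r\|$ is uniform on the sphere of radius $\sqrt p$. With probability tending to one, its maximum norm is therefore at most $\lambda/2$. Convexity and \eqref{eq:lasso} give
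\begin{equation}\label{eq:basic}
-\tfrac\lambda2\|h\|_1\le\|r+\tX h\|-\|r\|\le\lambda(\|h_{S_0}\|_1-\|h_{S_0^c}\|_1),
\end{equation}
so that $\|h\|_1\le4\sqrt s\|h\|$.

Theorem~1 of Raskutti et al.\ (2010) states that, with probability tending to one, $\|Zv\|\ge\sqrt n\|v\|/4-9\sqrt{\log p}\,\|v\|_1$ for all $v$. Since $Z=T\tX$, we get $\sqrt n\|h\|\le C\|\tX h\|$. Squaring the upper bound on $\|r+\tX h\|$ in \eqref{eq:basic} gives $\|\tX h\|^2\le3\lambda\|r\|\|h\|_1+\lambda^2\|h\|_1^2$. Together, these inequalities imply
\[
\|\tX h\|^2=O_p(s\log p),\qquad \|h\|=O_p\big(\sqrt{s\log p/n}\big),\qquad \|h\|_1=O_p\big(s\sqrt{\log p/n}\big).
\]
Lemma~\ref{lem:expand} now gives $\hat\I-\I(r)=O_p(\sqrt{ns\log p})$ and, in the maximum norm,
\[
\hat\I(\hat\beta-\beta)=\tX^\top\psi(r+\tX h)-\hat\I h=\tX^\top\psi(r)+O_p(s\log p).
\]
Set $N=\tX^\top\psi(r)/\|\psi(r)\|$. It has the stated distribution by Lemma~\ref{lem:basic}(i), and $\|N\|_\infty=O_p(\sqrt{\log p})$. Dividing by $\hat\I^{1/2}$ proves the expansion.

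Finally, $N$ can be coupled with a standard normal vector at maximum distance $O_p(\sqrt{\log p/p})$. This gives marginal coverage. Simultaneous coverage follows because moving the critical value by $o(1/\sqrt{\log p})$ changes $1-\Phi(z)$ by a factor $1+o(1)$. \qed

\subsection{Proof of Theorem~\ref{th:eff}}\label{app:eff}

Attainment follows from Theorem~\ref{th:normal}, which holds along any sequence of parameters.

For the lower bound, draw $Q$ uniformly from $\mathcal O(n)$ and write $P_b$ for the resulting distribution of the data. This is again model \eqref{eq:model} and satisfies the same assumptions. The distribution of $(\Gamma,\mu)$ is now \emph{invariant}, meaning that it equals that of $(Q\Gamma Q^\top,Q\mu)$ for every fixed $Q$.

By \eqref{eq:T}, the conditional density $q_K$ of $r$ given $X$ is a mixture of normal densities. By Lemma~\ref{lem:basic}(i), it depends on $X$ only through $K$. The gradients of the mixture components are bounded by a multiple of the integrable variable $\|T\|^{n+1}$. Thus $q_K$ is positive and continuously differentiable, and its score is
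\begin{equation}\label{eq:score}
m(r)=-\nabla\log q_K(r)=\E[T^\top g\mid X,r].
\end{equation}
The following lemma is the central step.

\begin{lemma}\label{lem:score}
Let the distribution of $(\Gamma,\mu)$ be invariant. Let $\delta\in(0,1)$ and $d\ge1$ satisfy $kd^2\le\delta^5n$. Suppose that the logarithms of all but at most $\delta n$ eigenvalues of $\Gamma$ can be covered by $d$ intervals of length $\ell$. Then
\[
\E\|m(r)-\psi(r)\|^2\le Cn\big(\delta^{1/8}+k^{-1/4}\big).
\]
\end{lemma}

\noindent Proof: Appendix~\ref{app:score}. Under Assumption~\ref{a:space} we can take $\delta\to0$, so the bound is $o(n)$.

\medskip
Fix $A$ and consider $|b|\le A/\sqrt n$. Put $w=\tilde y-\tX\beta^0$, $\I_0=\I(w)$ and $\hat b=\tX_j^\top\psi(w)/\I_0$. The log likelihood is $\log q_K(w-b\tX_j)$, and its derivative is
\[
\tX_j^\top\psi(w-b\tX_j)+D_b,\qquad D_b=\tX_j^\top(m-\psi)(w-b\tX_j).
\]
Under $P_b$ we have $w-b\tX_j=r$. The vector $\tX_j$ is independent of $(K,r)$ and has second moment matrix $I_n$. Hence $\E_bD_b^2=\E\|m(r)-\psi(r)\|^2=o(n)$.

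Revealing $(\Gamma,\mu,\zeta)$ can only increase chi-squared divergences, and it leaves a normal shift model. Therefore
\begin{equation}\label{eq:chi}
\max\Big\{\E_b\Big(\frac{dP_0}{dP_b}\Big)^2,\ \E_0\Big(\frac{dP_b}{dP_0}\Big)^2\Big\}\le\E\exp(b^2\|Z_j\|^2)=(1-2b^2)^{-n/2}=O(1).
\end{equation}
By Cauchy-Schwarz, $\E_0|D_b|=o(\sqrt n)$ uniformly in $b$, and so $\E_0\int|D_b|\,db\to0$. Under $P_0$, Lemma~\ref{lem:expand} with $h=-be_j$ gives $\tX_j^\top\psi(w-b\tX_j)=\I_0(\hat b-b)+o_p(\sqrt n)$ uniformly in $b$. Integration yields
\begin{equation}\label{eq:lan}
\sup_{|b|\le A/\sqrt n}\Big|\log\frac{dP_b}{dP_0}-\I_0\Big(b\hat b-\frac{b^2}2\Big)\Big|=o_p(1)\quad\text{under }P_0 .
\end{equation}

Now give $b$ the uniform prior on $[-A/\sqrt n,A/\sqrt n]$. By \eqref{eq:chi}, \eqref{eq:lan} also holds under the marginal distribution of the data. The posterior of $b$ is thus within $o_p(1)$, in total variation, of $N(\hat b,\I_0^{-1})$ truncated to this interval.

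Under the joint distribution of $b$ and the data, Lemma~\ref{lem:expand} and Theorem~\ref{th:normal} show that $\I_0^{1/2}(\hat b-b)=N_j+o_p(1)$, and that $\I_0/\I(r)$ and $\hat\I/\I(r)$ tend to one in probability. Given $\epsilon\in(0,1)$, there is therefore an $A_0$, not depending on $A$, such that
\[
\limsup_n P\big(|\hat b-b|+\epsilon^{-1}\I_0^{-1/2}>A_0/\sqrt n\big)\le\epsilon .
\]
Exclude this event and the event $|b|>(A-A_0)/\sqrt n$, which has probability at most $A_0/A$. The truncation then removes mass at most $\epsilon^2$. Every interval of half-length $z\hat\I^{-1/2}$ consequently has posterior probability at most $\{2\Phi(z)-1\}/(1-\epsilon^2)+o_p(1)$.

An infimum over $(b,Q)$ is bounded by the prior average. The upper limit in the theorem is therefore at most
\[
\frac{2\Phi(z)-1}{1-\epsilon^2}+\epsilon+\frac{A_0}A .
\]
Let $A\to\infty$ and then $\epsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{th:limit}}\label{app:limit}

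The quantities in the theorem are unchanged by rotating the observations, so we may assume that the distribution of $(\Gamma,\mu)$ is invariant. By Theorem~\ref{th:normal}, it suffices to consider $\I(r)$.

Let $\bar\nu$ be the image of $x^{-1}\nu(dx)$ under the distribution function of $G$. Its absolutely continuous part has Lebesgue density $\nu'(x)/x$ at $t=G((0,x])$. Since $r_i^2=(v_i^\top\varepsilon)^2p/\lambda_i$, for $0<t<t'<1$ outside a countable set,
\[
\frac1n\sum_{tn<i\le t'n}r_i^2\to\bar\nu((t,t'])\qquad\text{in probability.}
\]
Cut $[0,1]$ at such points into intervals $U$ with lengths strictly between $\epsilon$ and $2\epsilon$. Let $\I_\epsilon$ be the value of $\I(r)$ for the corresponding blocks. By Lemma~\ref{lem:basic}(iii), the two outer blocks contribute at most $C\epsilon$ to $\I_\epsilon/n$, with probability tending to one. The contribution of the other blocks converges to $\sum_U|U|^2/\bar\nu(U)$, where $|U|/\bar\nu(U)\le C$. As $\epsilon\to0$, this sum tends to $\int x\,dG/\nu'$ by Lebesgue's differentiation theorem and bounded convergence.

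The score $m$ does not depend on the blocks. Applying Lemma~\ref{lem:score} to both partitions, and using that $d$ is bounded, gives
\[
\lim_{\epsilon\to0}\limsup_{n\to\infty}\ n^{-1}\E\big|\I(r)^{1/2}-\I_\epsilon^{1/2}\big|^2=0 .
\]
The theorem follows. \qed

\subsection{Proof of Theorem~\ref{th:exact}}\label{app:exact}

Fix $j$ and let $\beta'=\beta-\beta_je_j$. Choose a hyperplane $\mathcal H$ through the origin that contains $e_j$ and is orthogonal to $\beta'$. With $w=\tilde y-\beta_j\tX_j$, put $W=\tX^\top\psi(w)/\|\psi(w)\|$. Then $\|W\|^2\le p$ and $W_j=N_j(\beta_j)$.

Let $O\in\mathcal O(p)$ act as the identity on $\mathcal H^\perp$. Replacing $(X,\varepsilon)$ by $(XO,\varepsilon)$ preserves their distribution, fixes $K$ and $X\beta'+\varepsilon$, and turns $W$ into $O^\top W$. The projection of $W$ on $\mathcal H$ is therefore spherically symmetric in dimension $p-1$, with squared length at most $p$. So $W_j^2/p$ is stochastically smaller than a $\mathrm{Beta}(1/2,(p-2)/2)$ variable. A union bound over $j$ completes the proof. \qed

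\section{Proofs of the lemmas}

The conditions of Lemma~\ref{lem:score} hold throughout this appendix. For vectors $a$ and $b$, write $a\wedge b=ab^\top-ba^\top$. Its operator norm is $\|b\|$ times the length of the component of $a$ orthogonal to $b$.

We first leave out the polygenic term. Let $\varepsilon^\circ=\mu+\Gamma^{1/2}g$, and let $\langle\cdot\rangle$ denote conditional expectation given $(X,\varepsilon^\circ)$. Set
\[
r^\circ=\sqrt p\,\Lambda^{-1/2}V^\top\varepsilon^\circ,\qquad m^\circ=\langle T^\top g\rangle .
\]
Since $g$ is independent of $T$, Jensen's inequality and Lemma~\ref{lem:basic} give
\begin{equation}\label{eq:mom}
\E\|m_B^\circ\|^4+\E\|m(r)_B\|^4\le Ck^2,\qquad \E\big[(1+\|T\|^2)\|r^\circ\|^2\big]\le Cn .
\end{equation}

\subsection{The direction of the score}

\begin{lemma}\label{lem:angle}
$\E\sum_B\|m_B^\circ\wedge r_B^\circ\|\le Cn\delta^{1/4}$.
\end{lemma}

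\begin{proof}
\emph{Step 1: no rotation improves the posterior fit.} For $Q\in\mathcal O(n)$, let
\[
\mathcal E(Q)=\|\Gamma^{-1/2}QX\|_F^2+\|\Gamma^{-1/2}(Q\varepsilon^\circ-\mu)\|^2 .
\]
The posterior of $(\Gamma,\mu)$ has density proportional to $(\det\Gamma)^{-(p+1)/2}\exp\{-\mathcal E(I_n)/2\}$ with respect to its prior. Replacing $\mathcal E(I_n)$ by $\mathcal E(Q)$ amounts to replacing $(\Gamma,\mu)$ by $(Q^\top\Gamma Q,Q^\top\mu)$. By invariance, this does not change the normalizing constant. Hence $\langle\exp[-\{\mathcal E(Q)-\mathcal E(I_n)\}/2]\rangle=1$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\langle\mathcal E(I_n)\rangle\le\langle\mathcal E(Q)\rangle\qquad\text{for all }Q\in\mathcal O(n).
\end{equation}
For almost every $(X,\varepsilon^\circ)$, this holds for all $Q$ at once. We may therefore let $Q$ depend on $(X,\varepsilon^\circ)$.

Put $H=\langle\Gamma^{-1}\rangle$ and $a=\langle\Gamma^{-1}(\varepsilon^\circ-\mu)\rangle$. The definition of $T$ shows that
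\begin{equation}\label{eq:H}
p^{-1}\Lambda^{1/2}V^\top HV\Lambda^{1/2}=\langle T^\top T\rangle,\qquad p^{-1/2}\Lambda^{1/2}V^\top a=m^\circ .
\end{equation}
Thus $H$ and $a$ are finite, as is $\langle\mu^\top\Gamma^{-1}\mu\rangle$, and $\langle\mathcal E(Q)\rangle$ is a quadratic polynomial in $Q$. The first-order condition for \eqref{eq:jensen} is that $KH+\varepsilon^\circ a^\top$ is symmetric, or
\begin{equation}\label{eq:foc}
a\wedge\varepsilon^\circ=KH-HK .
\end{equation}

Let $V_B$ contain the eigenvectors in block $B$, let $\Lambda_B$ contain their eigenvalues, and put $H_B=V_B^\top HV_B$. Write $w_B$ and $\theta_B$ for the differences between the largest and smallest eigenvalues of $\Lambda_B$ and of $H_B$. Subtracting multiples of the identity does not change a commutator. So \eqref{eq:foc} implies
\begin{equation}\label{eq:comm}
\|(V_B^\top a)\wedge(V_B^\top\varepsilon^\circ)\|=\|\Lambda_BH_B-H_B\Lambda_B\|\le w_B\theta_B/2 .
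\end{equation}
Without the term in $\varepsilon^\circ$, \eqref{eq:jensen} would force $H$ to commute with $K$ and to have oppositely ordered eigenvalues. This is a known property of invariant convex functions (Lewis, 1996). Steps 3 and 4 prove an approximate version that bounds the sum of the $w_B\theta_B$.

\medskip\noindent\emph{Step 2: most blocks are narrow.} The eigenvalues of $K$ are almost surely distinct. The \emph{range} of a block is the interval between its extreme eigenvalues, so different blocks have disjoint ranges. Divide $(0,\infty)$ into cells $[x_0,x_0\exp(\ell))$ with $\log x_0\in\ell\mathbb Z$. A cell is \emph{heavy} if it contains at least $\delta n/d$ eigenvalues of $K$. There are at most $d/\delta$ heavy cells. A block is \emph{regular} if its range lies in one heavy cell and has logarithmic length at most
\[
\omega=\frac{\ell kd}{\delta^2n}\le\delta^3 .
\]

Since $K=p\Gamma^{1/2}TT^\top\Gamma^{1/2}$, the min-max principle shows that the ordered log eigenvalues of $K/p$ and $\Gamma$ differ by at most $\|\log TT^\top\|$. All but $\delta n$ eigenvalues of $K$ therefore lie in at most $d(3+2\|\log TT^\top\|/\ell)$ cells. By Lemma~\ref{lem:basic}(ii), the expected number of eigenvalues outside heavy cells is at most $C\delta n$.

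An irregular block is of one of three kinds.
\begin{itemize}
\item It has no eigenvalue in a heavy cell. The expected number of these is at most $C\delta n/k$.
\item Its range contains an endpoint of a heavy cell. There are at most $2d/\delta\le2\delta n/k$ of these.
\item It lies in a heavy cell but is too wide. There are at most $d\ell/(\delta\omega)=\delta n/k$ of these.
\end{itemize}
H\"older's inequality and \eqref{eq:mom} give
\begin{equation}\label{eq:irr}
\E\sum_{B\text{ irregular}}\|m_B^\circ\|\|r_B^\circ\|\le C(\delta n/k)^{1/4}(nk)^{1/4}n^{1/2}=Cn\delta^{1/4}.
\end{equation}

\medskip\noindent\emph{Step 3: sorting gains little.} For each regular block, choose an orthonormal basis $(f_i)_{i\in B}$ of the column space of $V_B$ that diagonalizes $H_B$. Put $\kappa_i=f_i^\top Kf_i$ and $\eta_i=f_i^\top Hf_i$. Each $\kappa_i$ lies in the range of its block, and $\tr(H_B\Lambda_B)=\sum_{i\in B}\kappa_i\eta_i$.

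Within each heavy cell, let $\pi$ permute the indices of the regular blocks so that $\eta_{\pi(i)}$ and $\kappa_i$ are oppositely ordered. Define $Q$ by $Qf_i=\pm f_{\pi(i)}$, with independent symmetric signs, and let $Q$ be the identity on the irregular blocks. Averaged over the signs,
\[
\tr(HK)-\tr(HQKQ^\top)\quad\text{equals}\quad\sum_i\kappa_i(\eta_i-\eta_{\pi(i)}).
\]
As $Q$ only mixes eigenvectors from the same cell and $\ell<1$, we have $Q^\top K^{-1}Q\preceq3K^{-1}$. By \eqref{eq:H}, $H\preceq p\langle\|T\|^2\rangle K^{-1}$. For every choice of signs, it follows that
\[
\big\langle\|\Gamma^{-1/2}(Q\varepsilon^\circ-\mu)\|^2\big\rangle\le D:=6\langle\|T\|^2\rangle\|r^\circ\|^2+2\langle\mu^\top\Gamma^{-1}\mu\rangle .
\]
Combining this with \eqref{eq:jensen} and \eqref{eq:mom} yields
\begin{equation}\label{eq:gain}
\sum_i\kappa_i(\eta_i-\eta_{\pi(i)})\le D,\qquad \E D\le Cn .
\end{equation}

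\medskip\noindent\emph{Step 4: variation within blocks would make sorting gain much.} Fix a heavy cell with left endpoint $x_0$, and consider only the regular blocks in this cell. For $x,t\ge0$, let
\[
n_+(x,t)=\#\{i:\kappa_i>x,\ \eta_i>t\},\qquad n_-(x,t)=\#\{i:\kappa_i\le x,\ \eta_i\le t\}.
\]
Then $\sum_i\kappa_i\eta_i=\iint n_+\,dx\,dt$. The difference $n_+-n_-$ is unchanged by permuting the $\eta_i$, and for oppositely ordered sequences one of the two counts is zero. Sorting therefore replaces $n_+$ by $\max(n_+-n_-,0)$, which gives
\begin{equation}\label{eq:cake}
\sum_i\kappa_i(\eta_i-\eta_{\pi(i)})=\iint\min(n_+,n_-)\,dx\,dt .
\end{equation}

Say that a block \emph{crosses} $t$ if $\min_{i\in B}\eta_i\le t<\max_{i\in B}\eta_i$. The levels crossed by $B$ form an interval of length $\theta_B$. Let $u=\lceil1/\delta\rceil$. List the blocks that cross $t$ in increasing order of their ranges, and discard the first $u$ and the last $u$. Suppose that $x$ lies in the range of a remaining block. Each of the last $u$ blocks then contributes to $n_+(x,t)$, and each of the first $u$ contributes to $n_-(x,t)$. Since $w_B\le3x_0\omega$,
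\begin{equation}\label{eq:level}
\int\min(n_+,n_-)\,dx\ge u\Big(\sum_{B\text{ crosses }t}w_B-6ux_0\omega\Big).
\end{equation}

Let $\Xi=1+\ell^{-1}\langle\|T^\top T-I_n\|\rangle$, so that $\E\Xi\le C$. By \eqref{eq:H}, every $\eta_i$ in the cell satisfies $|\eta_i-p/x_0|\le\Xi\ell p/x_0$. Integrating \eqref{eq:level} over this interval of levels shows that \eqref{eq:cake} is at least
\[
u\Big(\sum_Bw_B\theta_B-12u\,\Xi\,\omega\ell p\Big).
\]
Now sum over the heavy cells and apply \eqref{eq:gain}. Using $\omega\ell p=kd/\delta^2$, $u\le2/\delta$ and $kd^2\le\delta^5n$, we obtain
\begin{equation}\label{eq:reg}
\E\sum_{B\text{ regular}}w_B\theta_B\le\frac{\E D}{u}+\frac{12u\,kd^2}{\delta^3}\,\E\Xi\le Cn\delta .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.} Let $\lambda_B$ be the smallest eigenvalue in a regular block. By \eqref{eq:H},
\[
(V_B^\top a)\wedge(V_B^\top\varepsilon^\circ)=\{(\Lambda_B/\lambda_B)^{-1/2}m_B^\circ\}\wedge\{(\Lambda_B/\lambda_B)^{1/2}r_B^\circ\}.
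\]
Both diagonal matrices are within $C\omega$ of the identity. So \eqref{eq:comm} gives
\[
\|m_B^\circ\wedge r_B^\circ\|\le w_B\theta_B/2+C\omega\|m_B^\circ\|\|r_B^\circ\|.
\]
Sum over the regular blocks, use \eqref{eq:reg} and \eqref{eq:mom}, and add \eqref{eq:irr}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}

Write $m=m(r)$ and $\psi=\psi(r)$. Splitting $m_B-\psi_B$ into components orthogonal and parallel to $r_B$ gives
\begin{equation}\label{eq:split}
\|r_B\|\,\|m_B-\psi_B\|\le\|m_B\wedge r_B\|+\big|m_B^\top r_B-|B|\big|+2 .
\end{equation}

For the first term, recall that $r=r^\circ+\tau\xi$. Let $\varphi(X,r)$ be bounded, with two bounded continuous derivatives in $r$. Gaussian integration by parts, first in $g$ and then in $\xi$, gives
\[
\E\big[(T^\top g)_i\,\xi_l\,\varphi(X,r)\big]=\tau\,\E[\partial_i\partial_l\varphi(X,r)].
\]
The right side is symmetric in $(i,l)$, so $\E[(T^\top g)\wedge\xi\mid X,r]=0$. By \eqref{eq:score}, the independence of $\xi$ and the tower property,
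\[
m_B\wedge r_B=\E[(T^\top g)_B\wedge r_B^\circ\mid X,r]=\E[m_B^\circ\wedge r_B^\circ\mid X,r].
\]
Jensen's inequality and Lemma~\ref{lem:angle} yield $\E\sum_B\|m_B\wedge r_B\|\le Cn\delta^{1/4}$.

For the second term, let $\Pi_B$ be the coordinate projection on $B$. By \eqref{eq:T} and \eqref{eq:score}, $m_B^\top r_B-|B|$ is the conditional expectation, given $(X,r)$, of
\[
g^\top T\Pi_BT^{-1}g-\tr(T\Pi_BT^{-1})+g^\top T\Pi_B\bar r .
\]
Given $(T,\bar r)$, the absolute value of this variable has expectation at most $2\sqrt k\,\|T\|\|T^{-1}\|+\|T\|\|\bar r_B\|$. There are at most $n/k$ blocks, and $\sum_B\|\bar r_B\|\le\sqrt{n/k}\,\|\bar r\|$. Lemma~\ref{lem:basic} and \eqref{eq:split} therefore give
\begin{equation}\label{eq:L1}
\E\sum_B\|r_B\|\,\|m_B-\psi_B\|\le Cn\big(\delta^{1/4}+k^{-1/2}\big).
\end{equation}

Finally, \eqref{eq:mom} and Lemma~\ref{lem:basic}(iii) show that $\E\|m_B-\psi_B\|^4\le Ck^2$ and $\E\|r_B\|^{-4}\le Ck^{-2}$. By H\"older's inequality, $\E[\|m_B-\psi_B\|^3/\|r_B\|]\le Ck$. Cauchy-Schwarz and \eqref{eq:L1} now give
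\[
\E\|m-\psi\|^2\le\Big(\E\sum_B\|r_B\|\|m_B-\psi_B\|\Big)^{1/2}\Big(\E\sum_B\frac{\|m_B-\psi_B\|^3}{\|r_B\|}\Big)^{1/2}\le Cn\big(\delta^{1/8}+k^{-1/4}\big).
\]
This proves the lemma. \qed

\end{document}
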